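# Sharp Forgetting Time and the Sandwich Limit for Constant-step Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adam with a constant learning rate $\gamma$ and constant weights $(\beta_1,\beta_2)$ is a Markov chain whose transition map need not contract. We determine how fast it forgets its initialization on strongly convex problems. The gradient noise may depend on the state and need not have a density, so finite data sets are covered. If $1-\beta_2$ and $\gamma^2/(1-\beta_2)$ lie below a threshold, trajectories that share their data merge almost surely at exponential rate $c\min(\gamma,1-\beta_2)$. Neither the threshold nor $c$ depends on the stabilizer $\varepsilon$. For $\gamma=O(1-\beta_2)$ the Wasserstein mixing time has exact order $1/\gamma$. The threshold must depend on the problem: for any $\beta_1\le\beta_2<1$, Adam can have two invariant laws when the objective is $|\theta|^2/2$. The contraction gives an invariance principle for averaged Adam. As $\gamma$ and $1-\beta_2$ decrease proportionally, its covariance tends to the sandwich matrix, and we compute the leading bias of its center.

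## 1 Introduction

Adam divides a moving average of stochastic gradients by the square root of a moving average of their squares (Kingma and Ba, 2015). It is commonly run with constant averaging weights, and often with a constant learning rate over long stretches. The parameter and the preconditioner then keep fluctuating, and each drives the other.

For constant-step stochastic gradient descent (SGD), this regime is well understood. The iterates approach a stationary law in order $1/\gamma$ steps, their average is asymptotically normal, and the stationary bias has an explicit expansion (Dieuleveut et al., 2020). An and Huo (2026a, Sections 1.1 and 1.2) point out that no such mixing-rate analysis has been carried out for Adam. They also leave open whether averaged Adam with constant weights attains the sandwich limit of averaged SGD.

We address both questions at a constant learning rate. The main obstacle is that one Adam step can expand distances by a factor of order $\gamma/\varepsilon$, where $\varepsilon$ is typically $10^{-8}$. Arguments based on a transition density are unavailable for finite data sets. We construct a comparison of two trajectories that contracts near equilibrium, and we bound exponential moments of the expansion accumulated elsewhere.

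### 1.1 Related work

Contraction of iterated random functions yields stationary solutions and limit theorems (Diaconis and Freedman, 1999; Wu and Shao, 2004). Li et al. (2026) develop this approach for SGD. Lee et al. (2026) treat SGD with momentum through a shifted position and a weighted norm on the joint state. Lemma A.3 adapts their comparison to a random denominator, and Theorem 4.1 uses the same martingale approximation as their invariance principle. Offsetting local expansion by a Lyapunov function goes back to Steinsaltz (1999) and Hairer and Mattingly (2008). Our Lyapunov estimate uses the surrogate denominator and logarithmic telescoping of Ward et al. (2020) and Défossez et al. (2022).

The closest limit theorem is that of Dereich and Jentzen (2026). They prove a central limit theorem (CLT) for averaged Adam with learning rates tending to zero, on the event that Adam converges to an attracting zero of its mean field. Dereich et al. (2026) give unconditional error bounds for such learning rates when every sample loss is strongly convex. Barakat and Bianchi (2021) study a differential-equation limit, and Nyström (2026) studies invariant laws of a continuous-time model. Our results concern the discrete recursion at a constant learning rate. They assume neither convergence nor bounded iterates, and individual losses may be nonconvex.

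Adam can fail to converge at fixed weights (Reddi et al., 2018), while a problem-dependent choice of $\beta_2$ restores approximate convergence (Zhang et al., 2022). We prove a corresponding dichotomy for forgetting. Asymmetric noise is known to displace the limit of Adam with vanishing learning rates (Dereich et al., 2025). Madhusudanarao and Singh (2026) expand the stationary bias of general two-timescale recursions. Our bias formula describes how the displacement of Adam depends on the ratio $\gamma/(1-\beta_2)$.

### 1.2 Contributions

(i) We prove geometric moment contraction of the full Adam state under step conditions that do not involve $\varepsilon$. When $\gamma=O(1-\beta_2)$, the mixing time has order $1/\gamma$, with a matching lower bound.

(ii) For every fixed $\beta_1\le\beta_2<1$, we give a finite-sum problem satisfying the same assumptions on which Adam has two invariant laws for all small $\gamma$.

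(iii) We prove an invariance principle for averaged Adam, with or without bias correction. We identify the first-order bias of its center and show that its covariance tends to the sandwich matrix. Constant parameters tuned to the horizon give the sandwich CLT at the minimizer.

### 1.3 Notations

Products, quotients, powers and inequalities of vectors are coordinatewise. We write $|\cdot|$ for the Euclidean norm, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, and $\mathcal W_2$ for the quadratic Wasserstein distance between laws. Set
$$a=1-\beta_2,\qquad b=\frac{\beta_1}{1-\beta_1},\qquad \rho=\min(\gamma,a),$$
and let $\Lambda$ be any upper bound on $\gamma/\rho$.

Positive constants $c,C$ depend only on $d$, $\beta_1$ and the constants in Assumption 3.1. Positive constants $c',K$ may also depend on $\varepsilon$, $\Lambda$ and, when one is fixed, the initial parameter. They have no other dependence on $\gamma$ or $a$.

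## 2 Adam as an iterated random function

Let $(x_k)_{k\in\mathbb Z}$ be i.i.d. and let $F(\theta)=\mathbb Ef(\theta,x_0)$ on $\mathbb R^d$. Write $G=\nabla F$ and $g=\nabla_\theta f$, and let $\theta^\star$ minimize $F$. For $0\le\beta_1\le\beta_2<1$, $0<\varepsilon\le1$ and $g_k=g(\theta_{k-1},x_k)$, Adam is
$$
m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad v_k=\beta_2v_{k-1}+ag_k^2,\qquad \theta_k=\theta_{k-1}-\frac{\gamma m_k}{\sqrt{v_k}+\varepsilon}.\tag{1}
$$
The *bias-corrected* version uses $m_k/(1-\beta_1^k)$ and $v_k/(1-\beta_2^k)$ in the last equation. A *standard start* has deterministic $\theta_0$ and $m_0=v_0=0$.

Put $r_k=\sqrt{v_k}$ and $Z_k=(\theta_k,m_k,r_k)$, and write (1) as $Z_k=\Phi_{x_k}(Z_{k-1})$. The state space is
$$\mathcal Z=\{(\theta,m,r):\ \sqrt a\,|m_i|\le r_i\text{ for all }i\}.$$
It contains every standard start. It is preserved by each $\Phi_x$, since convexity gives $am_k^2\le\beta_1v_{k-1}+ag_k^2\le v_k$. We write $Z_k^z$ for the trajectory from $z$. All trajectories use the same observations.

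## 3 Geometric moment contraction

**Assumption 3.1 (Stochastic-gradient conditions).** There are positive constants $\mu,L,M_8,\sigma_0,q_0$ such that, for all $\theta,\theta'$ and $i$:

- (A1) $\langle G(\theta)-G(\theta'),\theta-\theta'\rangle\ge\mu|\theta-\theta'|^2$.
- (A2) $\mathbb Eg(\theta,x_0)=G(\theta)$.
- (A3) $\|g(\theta,x_0)-g(\theta',x_0)\|_8\le L|\theta-\theta'|$ and $\|g(\theta^\star,x_0)\|_8\le M_8$.
- (A4) $\mathbb P(|g_i(\theta,x_0)|\ge\sigma_0)\ge q_0$.

Conditions (A1)–(A3) are the usual conditions for constant-step SGD, at moment order eight. Condition (A4) prevents a coordinate of the stochastic gradient from vanishing for all samples at once. For example, all four hold for full-rank least squares on a finite data set that has no zero feature entry and cannot be interpolated.

Write $\xi_k=g(\theta^\star,x_k)$ and $\sigma=(\mathbb E\xi_0^2)^{1/2}\in\mathbb R^d$. Then $c\le\sigma_i\le C$.

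### 3.1 Contraction and forgetting time

We measure differences of states by
$$\operatorname{dist}(z,z')^2=|\theta-\theta'|^2+\gamma|m-m'|^2+\frac\gamma a|r-r'|^2 .$$

**Theorem 3.1 (Geometric moment contraction).** Suppose Assumption 3.1 holds and fix $\beta_1$. There is $c_0>0$, depending only on $d$, $\beta_1$ and the constants in that assumption, such that the following statements hold whenever
$$1-\beta_2\le c_0,\qquad \gamma^2\le c_0(1-\beta_2).\tag{2}$$

(i) Let $\bar V(z)=(1+|r|)\exp(C|\theta-\theta^\star|)$. There is $p\in(0,1]$, with the same dependencies as $K$, such that for all $z,z'\in\mathcal Z$ and $k\ge0$,
$$\mathbb E\operatorname{dist}(Z_k^z,Z_k^{z'})^p\le K\big(\bar V(z)+\bar V(z')\big)\exp(-cp\rho k)\operatorname{dist}(z,z')^p .$$

(ii) There is a unique invariant law $\pi$ on $\mathcal Z$. It is realized by a stationary solution $Z_k^\circ$ that is a function of $(x_j)_{j\le k}$. Moreover,
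$$\mathbb E\exp(c|\theta_0^\circ-\theta^\star|)\le C,\qquad \|\theta_0^\circ-\theta^\star\|_3+\|r_0^\circ-\sigma\|_3\le C\sqrt{\gamma+a}.\tag{3}$$

(iii) From every standard start,
$$\limsup_{k\to\infty}\frac1k\log|\theta_k-\theta_k^\circ|\le-c\rho\quad\text{a.s.},\qquad \|\theta_k-\theta_k^\circ\|_2\le K\exp(-c'\rho k).$$
The same holds for bias-corrected Adam with $K/a$ in place of $K$.

Condition (2) allows $\gamma/\varepsilon$ to be arbitrarily large. The almost-sure rate does not depend on $\varepsilon$, while the constants in the mean-square bound may. The stationary parameter has exponential tails even though only eight gradient moments are assumed.

**Corollary 3.1 (Mixing time).** Under the conditions of Theorem 3.1, recursion (1) satisfies, from every standard start,
$$|\theta_0-\theta^\star|-C\sqrt{\gamma+a}-K\gamma k\ \le\ \mathcal W_2(\theta_k,\theta_0^\circ)\ \le\ K\exp(-c'\gamma k).$$

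Fix $\varepsilon$ and an accuracy smaller than $|\theta_0-\theta^\star|$. As $a\to0$ with $\gamma=O(a)$, the number of steps needed to reach that accuracy is therefore $\Theta(1/\gamma)$.

### 3.2 Failure of forgetting at a fixed $\beta_2$

A small learning rate cannot replace the first condition in (2).

**Theorem 3.2 (Two invariant laws).** Fix $0\le\beta_1\le\beta_2<1$ and $0<\varepsilon\le1$. There are a dimension $d$ and $2d$ equally likely losses, satisfying Assumption 3.1 with $F(\theta)=|\theta|^2/2$, for which the following holds for all sufficiently small $\gamma$. For every sequence of samples, the trajectories of (1) from the standard starts $\theta_0=\pm(8,\dots,8)$ are bounded and satisfy
$$\pm\frac1d\sum_{i=1}^d\theta_{k,i}\ge1\qquad\text{for all }k.$$
In particular, there are two invariant laws with disjoint supports.

Appendices A and B prove the results of this section.

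## 4 Averaged Adam and limit theory

Define the stationary mean and the long-run covariance by
$$\theta_\infty=\mathbb E\theta_0^\circ,\qquad \Sigma=\sum_{h\in\mathbb Z}\operatorname{Cov}(\theta_0^\circ,\theta_h^\circ).$$

**Theorem 4.1 (Invariance principle).** Under the conditions of Theorem 3.1, the series defining $\Sigma$ converges absolutely. From every standard start, with or without bias correction,
$$\Big(n^{-1/2}\sum_{k\le nt}(\theta_k-\theta_\infty)\Big)_{0\le t\le1}\Rightarrow\big(\Sigma^{1/2}\mathbb B(t)\big)_{0\le t\le1}$$
in $D([0,1],\mathbb R^d)$, where $\mathbb B$ is a standard Brownian motion.

Taking $t=1$ gives a CLT for averaged Adam with all four hyperparameters fixed.

## 5 Stationary bias and the sandwich limit

We now fix $\beta_1$, $\varepsilon$ and $\lambda>0$, set $\gamma=\lambda a$, and let $a\to0$. Condition (2) then holds for small $a$. The default values $\gamma=1-\beta_2=10^{-3}$ have ratio $\lambda=1$.

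**Assumption 5.1 (Local smoothness).** There are matrices $A,\Psi$ and a linear map $G''$ from matrices to vectors such that, as $e\to0$,
$$G(\theta^\star+e)=Ae+\tfrac12G''[ee^\top]+o(|e|^2),\qquad \mathbb Eg(\theta^\star+e,x_0)^2=\sigma^2+\Psi e+o(|e|).$$

Put $S=\mathbb E\xi_0\xi_0^\top$, $S_3=\mathbb E\xi_0(\xi_0^2)^\top$ and $D=\operatorname{diag}(1/(\sigma+\varepsilon))$. The matrix $DA$ has positive eigenvalues, so the equations
$$DA\Gamma+\Gamma AD=\lambda DSD,\qquad (I+\lambda DA)\Upsilon=\Gamma\Psi^\top-\lambda DS_3\tag{4}$$
determine $\Gamma$ and $\Upsilon$ uniquely.

**Theorem 5.1 (Covariance, bias and efficiency).** Suppose Assumptions 3.1 and 5.1 hold, and let $\gamma=\lambda a\to0$.

(i) $\Sigma\to A^{-1}SA^{-1}$.

(ii) $\theta_\infty=\theta^\star+aA^{-1}\mathfrak b+o(a)$, where
$$\mathfrak b_i=-\frac12G''[\Gamma]_i+\frac{(A\Upsilon+S_3)_{ii}}{2\sigma_i(\sigma_i+\varepsilon)} .$$

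(iii) Let $a=a_n$ satisfy $na/\log n\to\infty$ and $\sqrt n\,a\to0$. From every standard start, with or without bias correction,
$$\sqrt n\Big(\frac1n\sum_{k=n+1}^{2n}\theta_k-\theta^\star\Big)\Rightarrow N(0,A^{-1}SA^{-1}).$$

For scalar mean estimation, $f(\theta,x)=(\theta-x)^2/2$, we have $A=1$ and $G''=\Psi=0$. Part (ii) becomes
$$\theta_\infty-\theta^\star=\frac{(1-\beta_2)\,\mathbb E\xi_0^3}{2\sigma(\sigma+\varepsilon+\lambda)}+o(1-\beta_2).$$
The leading bias does not depend on $\beta_1$, and its magnitude decreases with the ratio $\lambda$. With skewed noise and small fixed parameters, no CLT centered at $\theta^\star$ can hold. Part (iii) recovers that CLT, with the sandwich covariance, when the constants are chosen for the horizon. Appendix C proves Theorems 4.1 and 5.1.

## 6 Conclusion

On strongly convex problems with nondegenerate noise, constant-step Adam forgets its initialization once $\beta_2$ is close enough to one and $\gamma$ satisfies (2). For $\gamma=O(1-\beta_2)$ it does so on the time scale of SGD. In the proportional limit its average has the sandwich covariance, with an additional bias caused by the moving denominator.

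We have not optimized the moment order or the dependence of $c_0$ on dimension and conditioning. The results therefore do not certify particular numerical hyperparameters on a given problem. The best dependence of the mean-square rate on $\varepsilon$ remains open.

# Appendix

## A Proofs for geometric moment contraction

We assume (2) and reduce $c_0$ finitely many times. In particular, $a\le1/2$ and $\beta_1/(1-a)\le(1+\beta_1)/2$. Normalize $F(\theta^\star)=0$. A superscript $+$ denotes the value after one step, and $P$ is the transition operator. In one-step calculations the current state is fixed, and expectations and norms refer to the new observation.

Write $e=\theta-\theta^\star$, $s=r+\varepsilon$ and $J=1+\sum_i1/s_i$. From $(r^+)^2=(1-a)r^2+ag^2$ we obtain in each coordinate, with $0/0=0$,
$$s\le\frac{s^+}{\sqrt{1-a}}\le2s^+,\qquad \frac rs\le\frac{2r^+}{s^+},\qquad |r^+-r|\le ar+\frac{ag^2}{r^+}\le ar+\sqrt a|g|.\tag{5}$$
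Since $(1+b)m^+=g+bm$, the shifted position $u=\theta-\gamma bm/s$ satisfies $u^+=u-\gamma T$, where
$$T=\frac g{s^+}+bm\Big(\frac1{s^+}-\frac1s\Big)=\frac gs+\mathcal E,\qquad \mathcal E=(g+bm)\Big(\frac1{s^+}-\frac1s\Big).\tag{6}$$
Define
$$y=\frac g{s^+},\quad Y=|y|^2,\quad X=\Big|\frac ms\Big|^2,\quad \Xi=1+X+\mathbb EY,\quad U=\sqrt{1+F(u)},\quad W=|r|^2+U^2 .$$
Then $X,Y\le d/a$ and $|u-\theta|\le1$. The function $U$ is $C$-Lipschitz in $u$, it is comparable to $1+|e|$, and $\|g\|_8\le CU$.

### A.1 A Lyapunov function

**Lemma A.1.** There are a constant $\delta$, with the same dependencies as $c$, and a continuous function $V$ on $\mathcal Z$ with the following properties. For $\alpha=\delta\rho$, $\eta=\alpha/a$ and $\mathcal K=\{|e|\le1,\ |r|\le C\}$,
$$PV\le(1-\alpha\Xi+C\alpha\mathbf 1_{\mathcal K})V,\qquad W^\eta\exp U\le V\le CJ\sqrt W\exp U.\tag{7}$$
Moreover, $\log V$ is $C$-Lipschitz in $\theta$.

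*Proof.* *1. Drift of the objective.* By (5) and $\sqrt a|m_i|\le r_i$,
$$|m_i|\,|1/s_i^+-1/s_i|\le\min\big(2\sqrt a(1+y_i^2),\ |m_i|/s_i\big).$$
Thus $|T|^2\le C(X+Y)$. Smoothness of $F$, the bound $|G(u)-G(\theta)|\le C\gamma\sqrt X$, and $\gamma\le\sqrt a$ give
$$F(u^+)-F(u)\le-\gamma\langle G(\theta),y\rangle+C\gamma\sqrt a\,U(1+X+Y).$$

Let $n_g=\|g\|_2$ and $\tilde s_i=((1-a)r_i^2+an_g^2)^{1/2}+\varepsilon$. Then $|\tilde s_i-s_i^+|\le\sqrt a(|g_i|+n_g)$ and $y_i-g_i/\tilde s_i=y_i(\tilde s_i-s_i^+)/\tilde s_i$. Cauchy–Schwarz, Young's inequality and $\tilde s_i\ge\sqrt a\,n_g$ yield
$$G_i\mathbb Ey_i\ge\frac{G_i^2-2\sqrt a\,n_g|G_i|\,\|y_i\|_2}{\tilde s_i}\ge\frac{G_i^2}{2\tilde s_i}-2\sqrt a\,n_g\mathbb Ey_i^2 .$$
We have $\tilde s_i\le C\sqrt W$ and $|G(\theta)|\ge\mu|e|$. Take $c_0\le\delta^2$, so that $\gamma\sqrt a\le\alpha$ and $\gamma^2\le\delta\alpha$. Concavity of the square root now gives
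$$\mathbb E(U^+-U)\le\frac{\mathbb EF(u^+)-F(u)}{2U}\le-\frac{c\gamma|e|^2}{U\sqrt W}+C_1\alpha\Xi,\tag{8}$$
with $c,C_1$ independent of $\delta$.

*2. Drift of the moving averages.* Convexity and (5) give
$$X^+-X\le Y-(1-\beta_1)X/2.$$
Also $(1-a)(v_i+\varepsilon^2)\le v_i^++\varepsilon^2-ag_i^2\le(v_i^++\varepsilon^2)(1-ay_i^2)$, so
$$\sum_i\log\frac{v_i^++\varepsilon^2}{v_i+\varepsilon^2}\ge a(Y-2d).$$
Finally, put $\zeta=W^+/W-1=(a|g|^2-a|r|^2+F(u^+)-F(u))/W$. By (8) and $|F(u^+)-F(u)|\le C\gamma U|T|$,
$$\eta\,\mathbb E\zeta\le-\alpha+C\alpha U^2/W+C\delta\alpha\Xi,\qquad \|\zeta\|_2\le C(a+\gamma\sqrt\Xi).$$

*3. Combination.* Set $\kappa_1=2(C_1+2)/(1-\beta_1)$, $\kappa_2=\kappa_1+C_1+2$ and $\kappa_3=2d\kappa_2+C_1+3$. Define
$$V=\exp(U+\kappa_1\alpha X)\,W^{\kappa_3\eta}\prod_i(v_i+\varepsilon^2)^{-\kappa_2\eta}.$$
Take $2\kappa_3\delta\le1$. Since $\eta\le\delta$, $\alpha X\le d\delta$ and $s_i^2/2\le v_i+\varepsilon^2\le W$, the two-sided bound in (7) holds. The Lipschitz property follows from that of $U$.

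By Step 2, $V^+/V\le(1+\kappa_3\eta\zeta)\exp\chi$, where
$$\chi=U^+-U+\kappa_1\alpha\big(Y-(1-\beta_1)X/2\big)+\kappa_2\alpha(2d-Y).$$
Here $|\chi|\le C\delta\le1$, and both $\mathbb E\chi^2$ and $\eta\|\chi\|_2\|\zeta\|_2$ are at most $C\delta\alpha\Xi$, with $C$ independent of $\delta$. Use $\exp\chi\le1+\chi+\chi^2$ and $|\exp\chi-1|\le2|\chi|$. For small $\delta$ we obtain
$$\frac{PV}V\le1+\mathbb E\chi+\kappa_3\eta\mathbb E\zeta+C\delta\alpha\Xi\le1-\alpha\Xi-\alpha-\frac{c\gamma|e|^2}{U\sqrt W}+C_2\alpha\frac{U^2}W .$$
If $|e|\ge1$, then $|e|^2\ge cU^2$. Since $\alpha\le\delta\gamma$ and $U\le\sqrt W$, the last two terms have a nonpositive sum for small $\delta$. If $|e|\le1$ and $|r|$ exceeds a large constant, then $C_2U^2/W\le1$. This proves (7). ∎

From now on $\delta$ is fixed.

### A.2 Moments and localization

**Lemma A.2.** Start at $z\in\mathcal Z$, and let $k_0\ge C\rho^{-1}\log(3V(z)/\varepsilon)$ be an integer. For $k\ge k_0$,
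$$\mathbb EV(Z_k)+\|J_k\|_{128}+\|m_k\|_8+\|r_k\|_8\le C.\tag{9}$$
For every $n\ge1$,
$$\sum_{k=k_0}^{k_0+n-1}\big(\|e_k\|_3^2+\|r_k-\sigma\|_3^2\big)\le C\big((\gamma+a)n+\sqrt{n/\gamma}+1/a\big).\tag{10}$$

*Proof.* *1. Negative moments.* For $t>0$, put $t_l=t\sigma_0^2a(1-a)^l$. Successive conditioning and (A4) give
$$\mathbb E\exp(-tv_{k,i})\le\exp\Big(-\frac{q_0}2\sum_{l<k}\min(1,t_l)\Big).$$
We have $2a\min(1,t_l)\ge\log(1+t_l)-\log(1+t_{l+1})$, and $a^{-1}\log(1+at\sigma_0^2)$ decreases in $a$. For $a\le a_0:=q_0/260$, telescoping gives
$$\mathbb E\exp(-tv_{k,i})\le(1+a_0\sigma_0^2t)^{-65}\exp\big(t\sigma_0^2(1-a)^k\big).\tag{11}$$
Multiply by $t^{63}\exp(-t\varepsilon^2)$ and integrate over $t$. This shows that $\|J_k\|_{128}\le C$ once $\sigma_0^2(1-a)^k\le\varepsilon^2$.

*2. Positive moments.* By (7), $PV\le(1-\alpha)V+C\alpha J$. Use $J\le C/\varepsilon$ until Step 1 applies. For all $k$ we obtain
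$$\mathbb EV(Z_k)\le C+C\varepsilon^{-3}V(z)(1-\alpha)^k.\tag{12}$$
Also $\|g_{k+1}\|_8^2\le C\,\mathbb EV(Z_k)$. Apply Minkowski's inequality to the moving averages in (1). Since $\alpha\le a/2$, the gradients contribute at most $C$ to $\|m_k\|_8$ and $\|r_k\|_8$ for $k\ge k_0$. The initial state contributes
$$(1-a)^k|r_0|^2\le\big(V(z)\exp(-\alpha k)\big)^{1/\eta}\le1,\qquad \beta_1^k|m_0|\le\Big(\frac{1+\beta_1}2\Big)^ka^{-1/2}\le C .$$
This proves (9).

*3. The parameter.* Put $\bar e=u-\theta^\star$ and $H=J^2U^2(1+|m|)$. By (5), $|1/s^+-1/s|\le C\sqrt aJ^2(1+|g|)$. Hence (6) gives
$$|\mathbb ET-G(u)/s|\le C\sqrt aH,\qquad \|T\|_4\le CH.$$
Moreover, $F(u)\langle G(u),G(u)/s\rangle\ge c|\bar e|^4/(1+|r|)$. Smoothness and Young's inequality yield
$$
\begin{aligned}
\mathbb EF(u^+)^2-F(u)^2&\le-\frac{c\gamma|\bar e|^4}{1+|r|}+C\big(\gamma\sqrt a|\bar e|^3H+\gamma^2|\bar e|^2H^2+\gamma^4H^4\big)\\
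&\le-\frac{c\gamma|\bar e|^4}{2(1+|r|)}+C\gamma(\gamma+a)^2(1+|r|)^3H^4 .
\end{aligned}
$$
For $k\ge k_0$, (9) and Hölder's inequality with exponents $8/7,16,16$ give $\mathbb E(1+|r_k|)^3H_k^4\le C$. Therefore the numbers $I_k=\mathbb E[|\bar e_k|^4/(1+|r_k|)]$ have sum at most $C((\gamma+a)^2n+1/\gamma)$ over the range in (10).

Hölder's inequality also gives $\|\bar e_k\|_3^4\le I_k\|1+|r_k|\|_3\le CI_k$ and $\|e_k-\bar e_k\|_3\le C\gamma$. Cauchy–Schwarz in $k$ proves the part of (10) involving $e_k$.

*4. The denominator.* Let $\tilde r_{k_0}=r_{k_0}$ and $\tilde r_k^2=(1-a)\tilde r_{k-1}^2+a\xi_k^2$. The reverse triangle inequality in $\mathbb R^2$ and (A3) give
$$\|r_k-\tilde r_k\|_3^2\le(1-a)\|r_{k-1}-\tilde r_{k-1}\|_3^2+aL^2\|e_{k-1}\|_3^2 .$$
The fourth-moment bound for weighted sums of independent centered variables gives
$$\|\tilde r_k-\sigma\|_4\le C\|\tilde r_k^2-\sigma^2\|_4\le C\big((1-a)^{k-k_0}+\sqrt a\big).$$
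Summing the first bound and the square of the second completes the proof. ∎

### A.3 Comparison of two trajectories

For states $z,z'$, let $\Delta$ denote an unprimed quantity minus its primed version. Put $\bar s=\sigma+\varepsilon$, $\omega=2/(s'+\bar s)$ and $\tau=\min(\mu,\mu/(2L^2))$. Define
$$w=\Delta\theta-\frac{\gamma b}{\bar s}(\Delta m-\omega m'\Delta r),\qquad Q=\sum_i\bar s_iw_i^2+\tau\gamma\Big(\frac{|\Delta m|^2}{1-\beta_1}+\frac{|\Delta r|^2}a\Big).$$
Since $|\omega_im_i'|\le2/\sqrt a$,
$$|w-\Delta\theta|\le C\gamma\big(|\Delta m|+|\Delta r|/\sqrt a\big),\qquad c\operatorname{dist}^2\le Q\le C\operatorname{dist}^2.\tag{13}$$
The term $\omega m'\Delta r$ is needed because $m'$ remains of order one at equilibrium. In the increment of $w$, it replaces $m'$ by the fresh gradient $g'$, whose conditional mean is small there.

Finally, put $\bar J=J+J'$, $B=1+|e|+|e'|+|m'|+|r|+|r'|$, and
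$$\Theta=\bar J^2B\big(|e'|+|r-\sigma|+|r'-\sigma|+\sqrt aB\big).$$

**Lemma A.3.** There is $c_1>0$, with the same dependencies as $c$, such that
$$\mathbb EQ^+\le(1-c_1\rho+\varphi)Q,\qquad \varphi=\gamma\min(C\Theta^2,K\Xi').$$

*Proof.* Write $N=|z-z'|$. Convexity and the reverse triangle inequality give
$$|\Delta m^+|^2\le\beta_1|\Delta m|^2+(1-\beta_1)|\Delta g|^2,\qquad |\Delta r^+|^2\le(1-a)|\Delta r|^2+a|\Delta g|^2.\tag{14}$$
By (1), $w^+=w-\gamma\mathcal T/\bar s$, where
$$\mathcal T=\frac{\bar s}{s^+}\Delta m^+-\frac{\bar s\,m'^+}{s^+s'^+}\Delta r^++b(\Delta m^+-\Delta m)-b(\omega^+m'^+\Delta r^+-\omega m'\Delta r).$$
We claim that, with $\vartheta=\min(C\Theta,K\sqrt{\Xi'})$,
$$|\mathbb E\mathcal T-\Delta G|\le\vartheta N,\qquad \|\mathcal T\|_2\le C(1+\vartheta)N.\tag{15}$$

*1. The global bound.* Use $s^+\ge\varepsilon$, $|\Delta r^+|\le|\Delta r|+\sqrt a|\Delta g|$ and $aX'^+\le d$. These give
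$$|\mathcal T|\le K\big(|\Delta g|+|\Delta m|+(X'+X'^+)^{1/2}|\Delta r|\big).$$
Since $\mathbb EX'^+\le\Xi'$, (15) holds with $K\sqrt{\Xi'}$ in place of $\vartheta$.

*2. The bound near equilibrium.* Substitute $(1+b)m^+=g+bm$ for both trajectories. This gives $\mathcal T=\Delta g-\omega g'\Delta r+R$, with
$$R=\Big(\frac{\bar s}{s^+}-1\Big)\Delta m^+-m'^+\Big[\Big(\frac{\bar s}{s^+s'^+}+b\omega^+\Big)\Delta r^+-(1+b)\omega\Delta r\Big].$$
Put $\hat B=B+|g|+|g'|$ and $\hat D=|r-\sigma|+|r'-\sigma|+\sqrt a\hat B$, and work in one coordinate. By (5), each of $s^+,s',s'^+$ is within $\hat D$ of $\bar s$ and is at least $1/(2\bar J)$. Hence $|\bar s/s^+-1|\le2\bar J\hat D$, and both coefficients inside the square bracket are within $C\bar J^2\hat D$ of $(1+b)/\bar s$.

We also have $|\Delta r^+-\Delta r|\le C\hat D(|\Delta r|+|\Delta g|)$. If $r<\sigma/2$, this follows from (14), because then $\hat D\ge c$. Otherwise $r^+\ge c$, and it follows from (5) and the identity
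$$(r^++r'^+)(\Delta r^+-\Delta r)=\big((1-a)(r+r')-r^+-r'^+\big)\Delta r+a(g+g')\Delta g .$$
Since $|m'^+|\le\hat B$ and $\omega\le C$, we conclude that
$$|R|\le C\bar J^2\hat B\hat D(|\Delta g|+|\Delta m|+|\Delta r|).$$
Now $\|\hat B\|_8\le CB$, so Hölder's inequality gives $\|R\|_2\le C\Theta N$. In addition, $|\mathbb Eg'|\le L|e'|\le L\Theta$ and $\|g'\|_2\le C(1+\Theta)$. This proves (15).

*3. Contraction.* By (A1) and (13), $\langle w,\Delta G\rangle\ge\mu|\Delta\theta|^2-C\sqrt{c_0}N^2$. Using (14) and (15), for small $c_0$,
$$
\begin{aligned}
\mathbb EQ^+-Q&\le-2\gamma\langle w,\mathbb E\mathcal T\rangle+C\gamma^2\|\mathcal T\|_2^2+\tau\gamma\big(2L^2|\Delta\theta|^2-|\Delta m|^2-|\Delta r|^2\big)\\
&\le-(\tau-C\sqrt{c_0})\gamma N^2+2\gamma\vartheta|w|N+C\gamma^2(1+\vartheta^2)N^2\\
&\le-\tfrac\tau2\gamma N^2+C\gamma\vartheta^2(|w|^2+\gamma N^2).
\end{aligned}
$$
Since $\rho\operatorname{dist}^2\le\gamma N^2\le\operatorname{dist}^2$, the lemma follows from (13). ∎

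### A.4 Accumulated expansion

The next lemma turns a bound on the expected expansion into an exponential-moment bound. Its constants do not depend on the time scale $1/\alpha$.

**Lemma A.4.** Consider a Markov chain $(\mathsf Z_k)$ with operator $P$, functions $\mathcal V\ge1$ and $\psi,\varphi\ge0$, and constants $\alpha\in(0,1]$, $\kappa\ge1$, $\nu>0$. Suppose that
$$P\mathcal V\le(1-\alpha\psi)\mathcal V+\kappa\alpha,\qquad \varphi\le\kappa\alpha\psi,\tag{16}$$
and that, for all $\mathsf z$ and $n$,
$$\sum_{j<n}\mathbb E_{\mathsf z}\varphi(\mathsf Z_j)\le\nu\alpha n+\kappa\log(3\mathcal V(\mathsf z)).\tag{17}$$
Then there are $p\in(0,1]$ and $K_0$, depending only on $\kappa$ and $\nu$, such that
$$\mathbb E_{\mathsf z}\exp\Big(p\sum_{j<k}\varphi(\mathsf Z_j)\Big)\le K_0\mathcal V(\mathsf z)\exp(4p\nu\alpha k).$$

*Proof.* By (16) alone, $P\mathcal V\le\mathcal V\exp(-\varphi/\kappa+\kappa\alpha)$. Iteration gives
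$$\mathbb E_{\mathsf z}\exp\Big(\kappa^{-1}\sum_{j<n}\varphi(\mathsf Z_j)\Big)\le\mathcal V(\mathsf z)\exp(\kappa\alpha n).\tag{18}$$

Let $M=1+2\kappa^2/\nu$, $\varphi_1=\varphi\mathbf 1\{\mathcal V\le M\}$ and $\varphi_2=\varphi-\varphi_1$. Again by (16),
$$P(\mathcal V+M)\le(\mathcal V+M)\exp\big(-\varphi_2/(2\kappa)+\kappa\alpha/M\big).$$
Iteration and Jensen's inequality give, for $0<t\le1/(2\kappa)$,
$$\mathbb E_{\mathsf z}\exp\Big(t\sum_{j<k}\varphi_2(\mathsf Z_j)\Big)\le\mathcal V(\mathsf z)\exp(t\nu\alpha k).$$

Let $n_0=\lceil\kappa\log(3M)/(\nu\alpha)\rceil$ and $\mathcal S=\sum_{j<n_0}\varphi_1(\mathsf Z_j)$. Apply (17) and (18) at the first entrance to $\{\mathcal V\le M\}$, using the strong Markov property. For every starting point,
$$\mathbb E_{\mathsf z}\mathcal S\le2\nu\alpha n_0,\qquad \mathbb E_{\mathsf z}\exp(\mathcal S/\kappa)\le M\exp(\kappa\alpha n_0).$$
The number $\alpha n_0$ is bounded above and below in terms of $\kappa$ and $\nu$. Since $\exp(t\mathcal S)\le1+t\mathcal S+t^2\mathcal S^2\exp(t\mathcal S)$, there is $t=t(\kappa,\nu)\le1/(2\kappa)$ with
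$$\sup_{\mathsf z}\mathbb E_{\mathsf z}\exp(t\mathcal S)\le\exp(3t\nu\alpha n_0).$$
Iterating over blocks of length $n_0$ bounds $\mathbb E_{\mathsf z}\exp(t\sum_{j<k}\varphi_1(\mathsf Z_j))$ by $\exp(3t\nu\alpha(k+n_0))$. Cauchy–Schwarz proves the lemma with $p=t/2$. ∎

### A.5 Proof of Theorem 3.1

*Proof.* *1. The coupled chain.* We apply Lemma A.4 to $(Z_k^z,Z_k^{z'})$, with $\varphi$ from Lemma A.3 and $\psi=\Xi+\Xi'$. Choose $t\in(0,1/4]$ with $tC\le1/2$, where $C$ is the drift constant in (7). Put
$$\mathcal V=V^{1-t}V'^{\,t}+V^tV'^{\,1-t}.$$
Hölder's inequality and the weighted arithmetic–geometric mean inequality give
$$P(V^{1-t}V'^{\,t})\le V^{1-t}V'^{\,t}\big(1-(1-t)\alpha\Xi-t\alpha\Xi'+\alpha/2+C\alpha\mathbf 1_{\mathcal K}(z)\big).$$
Since $\Xi\ge1$ and $V\le K$ on $\mathcal K$, the right side is at most $(1-t\alpha\psi)V^{1-t}V'^{\,t}+K\alpha V'^{\,t}$. Add the symmetric bound and use $V^t+V'^{\,t}\le2\mathcal V^{1/3}$. Young's inequality yields
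$$P\mathcal V\le(1-t\alpha\psi/2)\mathcal V+K\alpha .$$
Also $\varphi\le K\gamma\psi\le K\alpha\psi$, because $\gamma\le\Lambda\rho$. Thus (16) holds with $t\alpha/2$ in place of $\alpha$.

To check (17), take the least $k_0$ allowed in Lemma A.2 for both starting points. By (18) and Jensen's inequality, the times $j<k_0$ contribute at most $K\log(3\mathcal V)$. For $j\ge k_0$, (9) and Hölder's inequality, with $\frac1{24}+\frac18+\frac13=\frac12$, give
$$\mathbb E\Theta_j^2\le C\big(\|e_j'\|_3^2+\|r_j-\sigma\|_3^2+\|r_j'-\sigma\|_3^2+a\big).$$
By (10), these times contribute at most $C(\gamma(\gamma+a)n+\sqrt{\gamma n}+\Lambda)$. Condition (2) implies $\gamma(\gamma+a)\le2c_0\rho$, and Young's inequality gives $C\sqrt{\gamma n}\le c_1\rho n/16+K$. Choosing $c_0$ small, independently of $\varepsilon$ and $\Lambda$, we obtain
$$\sum_{j<n}\mathbb E\varphi_j\le c_1\rho n/8+K\log(3\mathcal V).$$
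Lemma A.4 now gives $\mathbb E\exp(p\sum_{j<k}\varphi_j)\le K\mathcal V\exp(pc_1\rho k/2)$.

*2. Contraction.* By Lemma A.3, $\tilde Q_k=Q_k\exp(c_1\rho k-\sum_{j<k}\varphi_j)$ is a nonnegative supermartingale, so $\mathbb E\tilde Q_k^p\le Q_0^p$. Cauchy–Schwarz gives
$$\mathbb EQ_k^{p/2}\le K\mathcal V^{1/2}Q_0^{p/2}\exp(-pc_1\rho k/4).$$
By (13) and $\mathcal V\le V+V'$,
$$\mathbb E\operatorname{dist}(Z_k^z,Z_k^{z'})^p\le K\big(V(z)+V(z')\big)^{1/2}\exp(-cp\rho k)\operatorname{dist}(z,z')^p.\tag{19}$$
We may take $c\le1/2$. Since $V\le K\bar V$, part (i) follows.

*3. Stationarity.* Fix $z$ and let $Z_k^{(n)}=\Phi_{x_k}\circ\dots\circ\Phi_{x_{k-n+1}}(z)$. Apply (19) conditionally to the pair $(\Phi_{x_{k-n}}(z),z)$. It shows that $\mathbb E\operatorname{dist}(Z_k^{(n+1)},Z_k^{(n)})^p$ is summable in $n$. Hence $Z_k^{(n)}$ converges almost surely to some $Z_k^\circ\in\mathcal Z$.

Since $\Xi'\le1+2d/a$, Lemma A.3 shows that $z\mapsto\Phi_{x_0}(z)$ is Lipschitz into $L^2$. We may therefore pass to the limit in the recursion, and $(Z_k^\circ)$ is a stationary solution. Let $\pi$ be its marginal law.

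By construction, $Z_k^z\Rightarrow\pi$. Fatou's lemma transfers (9) to $\pi$. Dividing (10) by $n$ and using Fatou's lemma again gives (3). For any other starting point, integrate (19) over $z'\sim\pi$ and use Cauchy–Schwarz. This shows that every trajectory converges weakly to the same $\pi$, so $\pi$ is the only invariant law. Part (ii) follows.

*4. Forgetting.* For a standard start, the same integration gives
$$\mathbb E|\theta_k-\theta_k^\circ|^p\le K\exp(-cp\rho k).$$
Markov's inequality and the Borel–Cantelli lemma give the almost-sure rate. By (12), each moment of $\theta_k-\theta_k^\circ$ is bounded uniformly in $k$. The inequality $\mathbb E|\Delta|^2\le(\mathbb E|\Delta|^p\,\mathbb E|\Delta|^{4-p})^{1/2}$ then gives the mean-square rate.

*5. Bias correction.* Let $\hat Z_k$ be the corrected trajectory and put $\check Z_k=\Phi_{x_k}(\hat Z_{k-1})$. These states differ only by a shift $d_k$ of the parameter. In each coordinate, the ratio of the corrected step to the uncorrected step lies between $(1-\beta_2^k)^{1/2}$ and $(1-\beta_1^k)^{-1}$. Hence
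$$|d_k|\le C\gamma(1-a)^k\sqrt{X_k}\le C(1-a)^k.$$
By Lemma A.1,
$$\mathbb E[V(\check Z_{k+1})\mid x_1,\dots,x_k]\le\exp(-\alpha-\alpha X_k+C|d_k|)V(\check Z_k)+K\alpha .$$
Young's inequality bounds $C|d_k|-\alpha X_k$ by $C\gamma^2(1-a)^{2k}/\alpha$, and these bounds sum to at most $C\Lambda^2$. Thus $\mathbb EV(\check Z_k)+\mathbb EV(\hat Z_k)\le K$ for all $k$.

Introduce the shifts one at a time, and apply (19) from time $j$ to the pair $(\hat Z_j,\check Z_j)$. Since $\operatorname{dist}^p$ is a metric,
$$\mathbb E\operatorname{dist}(\hat Z_k,Z_k)^p\le K\sum_{j=1}^k\exp\big(-paj-cp\rho(k-j)\big)\le\frac Ka\exp(-cp\rho k).$$
The argument of Step 4 completes part (iii). ∎

### A.6 Proof of Corollary 3.1

*Proof.* The upper bound follows from Theorem 3.1(iii) and $\rho\ge\gamma/\Lambda$. By (12), $\mathbb E|m_k|\le K$ for all $k$, so $\mathbb E|\theta_k-\theta_0|\le K\gamma k$. The distance $\mathcal W_2$ is at least the distance between the means. Together with (3), this gives the lower bound. ∎

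## B Proof of Theorem 3.2

*Proof.* Let $x=(j,\zeta)$ be uniform on $\{1,\dots,d\}\times\{-1,1\}$, and put $\phi(t)=\min((t+2)_+,8)$. We first run (1) from $\theta_0=(8,\dots,8)$ with the auxiliary gradients
$$g_i(\theta,x)=\theta_i+\zeta+(d\,\mathbf 1\{i=j\}-1)\phi(\theta_i).\tag{20}$$
They have the following properties:

- $g_i\le-1$ if $\theta_i\le-2$, and $g_i\ge1$ if $\theta_i\ge10$.
- $|g_i|\le20d$ if $\theta_i\in[-3,11]$.
- $g_i\in[-4,-1]$ if $i\ne j$ and $\theta_i\in[-3,6]$.

Let $\ell\ge1$ be the least integer with $\beta_2^\ell(20d)^2\le1/4$. Since $\ell=O(\log d)$, we can fix $d$ with $(d/6-\ell)/12\ge\ell/\sqrt a$. Take $\gamma\le\sqrt a/\ell$. Each coordinate moves by at most $\gamma/\sqrt a$ per step, hence by at most $1$ in $\ell$ steps.

*1. Confinement.* Suppose that the parameter first leaves $[-3,11]^d$ at time $k$. Up to that time, $|m_i|,r_i\le20d$. If $\theta_{k,i}>11$, then $k>\ell$, and the last $\ell$ gradients in coordinate $i$ were all at least $1$. Thus
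$$m_{k,i}\ge1-\beta_1^\ell(1+20d)\ge1/2.$$
The last step was therefore downward, a contradiction. The same argument excludes $\theta_{k,i}<-3$.

*2. Most coordinates stay positive.* Call coordinate $i$ *free* at time $k$ if none of the last $\ell$ samples has $j=i$. At most $\ell$ coordinates are not free. If $i$ is free and $\theta_{k-1,i}\le5$, then $k>\ell$ and its last $\ell$ gradients lie in $[-4,-1]$. Hence $m_{k,i}\le-1/2$ and $r_{k,i}+\varepsilon\le6$, so this coordinate increases by at least $\gamma/12$.

Let $\Pi_k=\sum_i(4-\theta_{k,i})_+$. Free coordinates never increase this sum, so $\Pi_k-\Pi_{k-1}\le\ell\gamma/\sqrt a\le1$. If $\Pi_{k-1}\ge2d$, then at least $d/6$ coordinates satisfy $\theta_{k-1,i}\le3$, because each summand is at most $7$. In that case
$$\Pi_k-\Pi_{k-1}\le\ell\gamma/\sqrt a-(d/6-\ell)\gamma/12\le0 .$$
Therefore $\Pi_k\le3d$ for all $k$. The parameter stays in
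$$\mathcal C=\Big\{\theta\in[-3,11]^d:\ \sum_i\theta_i\ge d\Big\}.$$

*3. The losses.* Let $\chi$ be smooth, equal to one near $\mathcal C$, and compactly supported in $\{\sum_i\theta_i>0\}$. Put $h_j(\theta)=\sum_i(d\,\mathbf 1\{i=j\}-1)\int_0^{\theta_i}\phi$ and
$$f(\theta,(j,\zeta))=\tfrac12|\theta|^2+\zeta\sum_i\theta_i+\chi(\theta)h_j(\theta)+\chi(-\theta)h_j(-\theta).$$
The gradients are globally Lipschitz. Since $\sum_jh_j=0$, we have $F=|\theta|^2/2$. The sign $\zeta$ gives (A4) with $\sigma_0=1$ and $q_0=1/2$.

On $\mathcal C$ the gradient equals (20), so the first trajectory stays in $\mathcal C$. The symmetry $(\theta,\zeta)\mapsto(-\theta,-\zeta)$ keeps the second in $-\mathcal C$. Both full trajectories lie in compact sets, and each $\Phi_x$ is continuous. Weak limits of their time-averaged laws are therefore invariant, and they have disjoint supports. ∎

## C Proofs for averaging and the sandwich limit

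### C.1 Proof of Theorem 4.1

*Proof.* Let $\mathcal F_k=\sigma(x_j:j\le k)$. From time $0$, couple $Z^\circ$ with a trajectory started from an independent draw of $\pi$. Inequality (19) and the interpolation in Step 4 of Appendix A.5 give
$$\|\mathbb E[\theta_k^\circ\mid\mathcal F_0]-\theta_\infty\|_2\le K\exp(-c'\rho k).\tag{21}$$
The covariances are therefore absolutely summable.

We use the decomposition of Gordin (1969). The series $\mathcal H_k=\sum_{j\ge1}\mathbb E[\theta_{k+j}^\circ-\theta_\infty\mid\mathcal F_k]$ converges in $L^2$. The variables $\theta_k^\circ-\theta_\infty+\mathcal H_k-\mathcal H_{k-1}$ form a stationary, ergodic, square-integrable martingale difference sequence. Every such sequence satisfies the functional CLT (Billingsley, 1999, Theorem 18.3, applied to linear combinations).

Stationarity and $\mathcal H_0\in L^2$ give $\max_{k\le n}|\mathcal H_k|=o_{\mathbb P}(\sqrt n)$, so the partial sums of $\theta_k^\circ-\theta_\infty$ have the same limit. Its covariance is $\lim_nn^{-1}\operatorname{Cov}(\sum_{k\le n}\theta_k^\circ)=\Sigma$. Finally, Theorem 3.1(iii) gives $\sum_k|\theta_k-\theta_k^\circ|<\infty$ almost surely for both versions of Adam. ∎

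### C.2 Proof of Theorem 5.1

*Proof.* We work with the stationary chain and omit the superscript $\circ$. Implicit constants may depend on everything except $a$ and $n$.

By (3), $\|e\|_3+\|r-\sigma\|_3=O(\sqrt a)$, and all moments of $e$ are bounded. In particular,
$$\|e\|_6\le\|e\|_3^{1/3}\|e\|_{12}^{2/3}=O(a^{1/6}).$$
The variables $g,m,r$ are bounded in $L^8$, and $\|e-\bar e\|_3=O(a)$. Letting $k\to\infty$ in (11) shows that each $1/r_i$ is bounded in $L^{128}$. Hence
$$\frac{\mathcal E}a=-\frac{(g+bm)(g^2-v)}{s\,s^+(r+r^+)}\tag{22}$$
is bounded in $L^2$.

*1. Linear representation.* By (6),
$$\bar s\,T_k=Ae_{k-1}+\xi_k+M_k+R_k,\tag{23}$$
where, with $s,e,G$ evaluated at time $k-1$,
$$M_k=\frac{\bar s}s(g_k-G)-\xi_k,\qquad R_k=\Big(\frac{\bar s}s-1\Big)G+(G-Ae)+\bar s\,\mathcal E_k .$$
The $M_k$ are martingale differences with $\|M_k\|_2=O(\sqrt a)$. Assumption 5.1 and (A3) give $|G-Ae|=O(|e|^2)$ globally. Thus $|R_k|=O\big((|e|+|r-\sigma|)|e|+|\mathcal E_k|\big)$, and
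$$\|R_k\|_1=O(a),\qquad \|R_k\|_2=O(a^{2/3}).$$
Since $\sum_{k=1}^nT_k=(\bar e_0-\bar e_n)/\gamma$, summing (23) gives, for $q\in\{1,2\}$,
$$\Big\|n^{-1/2}\sum_{k=1}^n(e_k+A^{-1}\xi_k)\Big\|_q=O\big(\sqrt a+(na)^{-1/2}+\sqrt n\,\|R_1\|_q\big).\tag{24}$$

*2. Parts (i) and (iii).* Take $q=2$ and $n=\lceil a^{-7/6}\rceil$. The right side of (24) is $O(a^{1/12})$, so
$$n^{-1}\operatorname{Cov}\Big(\sum_{k\le n}\theta_k\Big)\to A^{-1}SA^{-1}.$$
By (3) and (21), $|\operatorname{Cov}(\theta_0,\theta_h)|=O(\min(a,\exp(-c'ah)))$. Therefore
$$\Big|\Sigma-\frac1n\operatorname{Cov}\Big(\sum_{k\le n}\theta_k\Big)\Big|\le\frac2n\sum_{h\ge1}h\,|\operatorname{Cov}(\theta_0,\theta_h)|=O\Big(\frac{\log^2(1/a)}{na}\Big)\to0 .$$
This proves (i).

Under the conditions of (iii), the right side of (24) tends to zero for $q=1$. The CLT for the i.i.d. variables $\xi_k$ gives (iii) for the stationary chain. By Theorem 3.1(iii), a standard start changes the normalized sum over $n<k\le2n$ by $O(\sqrt n\,a^{-1}\exp(-c'an))$ in $L^2$. This tends to zero because $na/\log n\to\infty$.

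*3. Second moments.* Put $\tilde v=v-\sigma^2=(r-\sigma)(r+\sigma)$, so that $\|\tilde v\|_2=O(\sqrt a)$. We have
$$\bar e^+=\bar e-\gamma T,\qquad \tilde v^+=\tilde v+a(g^2-v).$$
By (23) and Assumption 5.1, the following hold in $L^2$:
$$\mathbb E[T\mid Z]=DA\bar e+o(\sqrt a),\qquad \mathbb E[g^2-v\mid Z]=\Psi\bar e-\tilde v+o(\sqrt a),$$
$$T=D\xi+o(1),\qquad g^2-v=\xi^2-\sigma^2+o(1).$$
For the second relation, the Taylor remainder is $|e|$ times a factor that tends to zero in probability and is $O(1+|e|)$. That factor therefore tends to zero in $L^6$.

Stationarity of $\bar e\bar e^\top$ and $\bar e\tilde v^\top$ gives
$$\mathbb E[T\bar e^\top+\bar eT^\top]=\gamma\,\mathbb ETT^\top,\qquad \lambda\,\mathbb ET\tilde v^\top=\mathbb E\bar e(g^2-v)^\top-\gamma\,\mathbb ET(g^2-v)^\top .$$
Insert the four relations and divide by $a$. The result is (4) up to $o(1)$, so
$$\mathbb E\bar e\bar e^\top=a\Gamma+o(a),\qquad \mathbb E\bar e\tilde v^\top=a\Upsilon+o(a).$$

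*4. The mean.* Stationarity of $u$ gives $\mathbb ET=0$. By (6), this reads
$$\frac{\mathbb EG_i}{\bar s_i}-\mathbb E\frac{G_i\tilde v_i}{s_i\bar s_i(r_i+\sigma_i)}+\mathbb E\mathcal E_i=0.\tag{25}$$
The variables $|e|^2/a$ and $|e||\tilde v|/a$ are bounded in $L^{6/5}$, hence uniformly integrable. The last denominator in (25) is bounded below and tends to $2\sigma_i\bar s_i^2$ in probability. Step 3 therefore gives
$$\mathbb EG=A\,\mathbb Ee+\tfrac a2G''[\Gamma]+o(a),\qquad \mathbb E\frac{G_i\tilde v_i}{s_i\bar s_i(r_i+\sigma_i)}=\frac{a(A\Upsilon)_{ii}}{2\sigma_i\bar s_i^2}+o(a).$$

By (22), the difference between $\mathcal E/a$ and $-(\xi+bm)(\xi^2-\sigma^2)/(2\sigma\bar s^2)$ tends to zero in probability and is bounded in $L^2$. Since $m$ is independent of the new observation,
$$\mathbb E\mathcal E_i=-\frac{a(S_3)_{ii}}{2\sigma_i\bar s_i^2}+o(a).$$
Substitution into (25) gives $A\,\mathbb Ee=a\mathfrak b+o(a)$, which proves (ii). ∎
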